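\documentclass[manuscript,screen,nonacm]{acmart}
\usepackage{amsmath}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\CTLs}{\ensuremath{\mathrm{CTL}^*}}
\newcommand{\Next}{\mathsf{X}\,}
\newcommand{\True}{\mathit{true}}
\newcommand{\Choice}{\mathit{Choice}}
\newcommand{\Optimal}{\mathit{Optimal}}
\newcommand{\Value}{\mathit{Value}}
\newcommand{\dstit}[1]{[\alpha\,\mathit{dstit}\!:#1]}
\newcommand{\Ought}[1]{\odot[\alpha\,\mathit{cstit}\!:#1]}
\newcommand{\OughtC}[2]{\odot([\alpha\,\mathit{cstit}\!:#1]/#2)}

\begin{document}
\title[A Short Proof for Model Checking Obligations]{Replaying Prefixes: A Short Proof for Model Checking Unconditional and Finite-Horizon Conditional Obligations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shea-Blymyer and Abbas gave two algorithms that check whether a weighted automaton, viewed as one agent, has a given obligation in Dominance Act Utilitarianism (DAU).
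The obligation is a \CTLs{} formula, a deliberative stit of such a formula, or the negation of that stit.
One algorithm treats unconditional obligations, and the other treats obligations under a finite-horizon condition.
Both assume a routine that computes extremal values of executions.
In the same setting, we give one short proof that both problems are decidable within their stated time bounds, and in fact within smaller ones.
The proof makes every short path of the automaton into a state that replays that path.
This replaces both the per-action copies of the automaton and the recursive generation of fragments.
We also show that the original algorithms need small corrections as printed, and we prove the corrected unconditional algorithm correct.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
The designer of an autonomous system needs to know what the system ought to do, in addition to what it can or will do.
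In Horty's Dominance Act Utilitarianism (DAU)~\cite{Horty}, an agent ought to ensure whatever all of its undominated actions guarantee.
Actions are sets of infinite histories, so this definition is not yet a verification procedure.

Shea-Blymyer and Abbas~\cite[Sections 5.2 and 5.3]{SA21} supplied procedures for an agent modeled by a weighted automaton $T$.
Their main result is that an obligation of the form $\phi$, $\dstit{\phi}$ or $\neg\dstit{\phi}$, with $\phi$ in \CTLs, can be model-checked in time
\begin{equation}
\label{eq:old}
O\big(2\sigma(|T|+c_\lambda+|T|2^{|\phi|})\big).
\end{equation}
Here $\sigma$ is the largest out-degree in $T$, and $c_\lambda$ is the cost of finding extremal values of executions.
Under a condition $B$ that is settled by the first $\tau$ transitions, their bound is
\begin{equation}
\label{eq:old cond}
O\big(\sigma(|T|+\sigma^\tau|T|^2 2^{|B|}+\sigma^\tau c_\lambda)+\sigma|T|2^{|\phi|}\big).
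\end{equation}
We call their two algorithms SA1 and SA2.
For each action, SA1 prunes $T$, renames a copy, joins it to $T$ and redirects transitions.
SA2 repeats such operations recursively to depth $\tau$, and calls a model-checker at every node of the recursion.

All of these constructions serve to isolate the executions that begin with a given path.
We do this by letting the path itself be a state, whose only move is to perform and discard its first transition.
There is then no renaming or redirection to justify, and no recursion invariant to maintain.
All the paths are states of one automaton, so one run of a model-checker answers a question about all of them.

In the single-agent setting of~\cite{SA21}, and with the same two subroutines, this paper:
\begin{enumerate}
\item proves the unconditional and finite-horizon conditional results together, with bounds that imply \eqref{eq:old} and \eqref{eq:old cond};
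\item shows by three small examples that SA1 and SA2, read literally, can return wrong answers, so that any proof of these results must alter the pseudocode; and
\item proves that SA1 is correct once repaired, and explains how our algorithm implements a repaired SA2.
\end{enumerate}

\paragraph{Paper Organization.}
Section~\ref{sec:dau} recalls the semantics.
Section~\ref{sec:mc} states and proves the main result.
Section~\ref{sec:case} examines the original algorithms.
Section~\ref{sec:related} discusses earlier work and the ideas we take from it, and Section~\ref{sec:conclusions} closes.

\section{Dominance Act Utilitarianism}
\label{sec:dau}
We follow~\cite{Horty,SA21}.
Model checking evaluates a statement at the root of a branching-time model, so we omit the moment from the notation.
As in the algorithms of~\cite{SA21}, there is one decision maker $\alpha$, which may stand for a group acting jointly.
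Everything outside its control is non-determinism, and dominance is therefore evaluated against a single background state.

\paragraph{Choice and agency.}
Let $H$ be the set of histories.
The agent's \emph{actions} form a finite partition $\Choice$ of $H$ into non-empty sets.
We write $[\![A]\!]$ for the set of histories that satisfy a statement $A$, and keep $|\cdot|$ for size.
An action $K$ \emph{guarantees} $A$ if $K\subseteq[\![A]\!]$.
A history satisfies the deliberative stit $\dstit{\phi}$ iff the action containing it guarantees $\phi$ and $[\![\phi]\!]\neq H$.

\paragraph{Optimal actions.}
Each history $h$ has a real utility $\Value(h)$.
For $X\subseteq H$ and actions $K,K'$ that meet $X$, put
\[
K\preceq_X K' \quad\text{iff}\quad \Value(h)\leq\Value(h')\ \text{ for all } h\in K\cap X,\ h'\in K'\cap X.
\]
Following Horty, $K\prec_X K'$ means that $K\preceq_X K'$ and not $K'\preceq_X K$.
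The strict order is not spelled out in~\cite{SA21}, and it could also be read \emph{pointwise}, by replacing $\leq$ with $<$ in the display.
We cover both readings.
The set $\Optimal/X$ consists of the actions $K$ that meet $X$ and for which no $K'$ meeting $X$ has $K\prec_X K'$.

\paragraph{Dominance Ought.}
The conditional Ought is defined by
\begin{equation}
\label{eq:ought}
\OughtC{A}{B}\text{ holds}\quad\text{iff}\quad\text{every }K\in\Optimal/[\![B]\!]\text{ guarantees }A.
\end{equation}
The unconditional Ought $\Ought{A}$ is the case $B=\True$.
Neither depends on the history of evaluation.

\section{Model Checking DAU}
\label{sec:mc}

\subsection{Stit Automata}
\label{sec:automata}
\begin{definition}[Stit automaton~\cite{SA21}]
A \emph{stit automaton} $T$ has a finite set of states $Q$, an initial state $q_I$, and a set $\Delta$ of transitions $(q,K,q')$, where the action name $K$ is determined by $q$ and $q'$.
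Each state is labeled with a set of atomic propositions, and each transition has a real weight.
An accumulation function $\lambda:\mathbb{R}^\omega\to\mathbb{R}$ assigns values to sequences of weights.
\end{definition}
We omit the final states of~\cite{SA21}, which play no part in the semantics.
Histories are infinite, so every state is taken to have an outgoing transition.
Let $|T|=|Q|+|\Delta|$, and let $\sigma$ be the largest out-degree.
A \emph{path} is a finite sequence of consecutive transitions, and a state counts as a path of length $0$.
An \emph{execution} is an infinite such sequence, and its value is $\lambda$ applied to its weights.

\paragraph{The induced model.}
Unfolding $T$ from $q_I$ gives a model $\mathcal{M}_T$ whose histories are the executions from $q_I$.
Each action name $K$ available at $q_I$ denotes the set of histories whose first transition carries $K$.
Formulas of \CTLs{} have their usual meaning in $T$, with a state formula evaluated at the first state of an execution.
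For a path $\rho$ from $q_I$, let $H_\rho$ be the non-empty set of histories that begin with $\rho$.
To evaluate an Ought at another state, one makes that state initial.

\begin{definition}[Obligation and horizon]
An \emph{obligation over $\phi$} is one of $\phi$, $\dstit{\phi}$ and $\neg\dstit{\phi}$, where $\phi$ is a \CTLs{} formula.
A \CTLs{} formula $B$ has \emph{horizon} $\tau$ if any two histories with the same first $\tau$ transitions agree on $B$.
\end{definition}
Any number larger than a horizon is again a horizon, so we take $\tau\geq1$.

\paragraph{Subroutines.}
We use the two subroutines that~\cite{SA21} uses, and no other outside result.
\begin{enumerate}
\item[(S1)] \emph{Classical model checking}~\cite{EL87,CGP}.
Given a finite transition system $S$ and a \CTLs{} state formula $\theta$, the set of all states satisfying $\theta$ can be computed in time $O(|S|2^{|\theta|})$.\footnote{As in~\cite{SA21}, we write $2^{|\theta|}$ for the checker's exponential factor. Its base depends on how formula size is measured, and our argument is the same for any base $b\geq2$.}
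\item[(S2)] \emph{Extremal values.}
We are given a routine that, for a state $s$ of an automaton with accumulation function $\lambda$, returns the infimum $\ell(s)$ and supremum $u(s)$ of the values of executions from $s$.
It sees only the part of the automaton reachable from $s$.
One call costs $c_\lambda$, and comparing two values costs $O(1)$.
\end{enumerate}
In~\cite{SA21} these extrema are assumed to be attained; we need that only for the pointwise reading.
Also, $c_\lambda$ is charged there for calls on enlarged automata, which contain $T$ together with a second copy or a fragment of length $\tau$.
Each call of our algorithm sees at most $T$ and $\tau$ further states.

\subsection{Replaying a Prefix}
\begin{definition}[Replay automaton]
For $n\geq1$, the automaton $T^n$ is $T$ with one new state for each path of $T$ of length $1,\dots,n$.
Write such a path as $e\rho$, where $e$ is its first transition and $\rho$ is the rest.
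The state $e\rho$ has the label of the source of $e$.
It has exactly one transition,
\[
e\rho\longrightarrow\rho,
\]
which carries the action and weight of $e$.
When $\rho$ has length $0$, it is the state of $T$ at which $e$ ends.
\end{definition}

\begin{lemma}
\label{lem:replay}
The executions of $T^n$ from a state $\rho$ have exactly the same sequences of labels and weights as the executions of $T$ that begin with $\rho$.
\end{lemma}
\begin{proof}
An execution from $\rho$ is forced to reproduce the labels and weights along $\rho$.
It is then at the last state of $\rho$ in $T$, from which exactly the executions of $T$ are available.
\end{proof}

\subsection{Model Checking Unconditional and Conditional Obligations}
\begin{proposition}[Main result]
\label{prop:main}
Let $T$ be a stit automaton modeling one agent, with (S2) available for its accumulation function.
Let $A$ be an obligation over $\phi$, and let $B$ have horizon $\tau\geq1$.
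Then Algorithm~\ref{alg:replay} decides whether $\OughtC{A}{B}$ holds at the root of $\mathcal{M}_T$, in time
\begin{equation}
\label{eq:new cond}
O\big(\sigma^2+\sigma^\tau c_\lambda+\sigma^{\tau-1}|T|2^{|B|}+|T|2^{|\phi|}\big).
\end{equation}
In particular, with $B=\True$ and $\tau=1$, it decides $\Ought{A}$ in time
\begin{equation}
\label{eq:new}
O\big(\sigma^2+\sigma c_\lambda+|T|2^{|\phi|}\big).
\end{equation}
If extremal values are attained, the same holds for the pointwise reading, with the test $u_K<\ell_{K'}$ in line~\ref{ln:opt}.
\end{proposition}
Since $\sigma\leq|T|$, comparing terms shows that \eqref{eq:new} is within \eqref{eq:old} and \eqref{eq:new cond} is within \eqref{eq:old cond}.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwData{A stit automaton $T$, an obligation $A$ over $\phi$, a condition $B$ with horizon $\tau\geq1$. If $\sigma=1$ there is only one history, and we use $\tau=1$.}
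\KwResult{Whether $\OughtC{A}{B}$ holds at the root of $\mathcal{M}_T$}
In $\phi$ and $B$, replace each maximal subformula that starts with a path quantifier by a fresh atom, true at the states of $T$ that satisfy the subformula\nllabel{ln:atoms}\;
Check $\forall B$ on $T^\tau$. For each $K\in\Choice$, let $P_K$ be the set of paths of length $\tau$ from $q_I$ that have first action $K$ and, as states, satisfy $\forall B$\nllabel{ln:cond}\;
Let $C=\{K: P_K\neq\emptyset\}$. For $K\in C$, set $\ell_K=\min_{\rho\in P_K}\ell(\rho)$ and $u_K=\max_{\rho\in P_K}u(\rho)$\nllabel{ln:values}\;
Let $U$ be the set of $K\in C$ for which no $K'\in C$ has both $u_K\leq\ell_{K'}$ and $\ell_K<u_{K'}$\nllabel{ln:opt}\;
Check $\forall\phi$ on $T^1$. Let $G$ be the set of $K\in\Choice$ all of whose transitions from $q_I$, as states, satisfy $\forall\phi$\nllabel{ln:good}\;
Let $D=G$ if $G\neq\Choice$, and $D=\emptyset$ otherwise\nllabel{ln:delib}\;
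Return the truth value of $U\subseteq G$, $U\subseteq D$ or $U\cap D=\emptyset$, according as $A$ is $\phi$, $\dstit{\phi}$ or $\neg\dstit{\phi}$\nllabel{ln:return}\;
\caption{Model checking by replay.}
\label{alg:replay}
\end{algorithm}

\begin{proof}
The truth of a quantified subformula depends only on the current state, so line~\ref{ln:atoms} changes neither $[\![\phi]\!]$ nor $X=[\![B]\!]$.
After that line, the truth of $\phi$ or $B$ on an execution depends only on its labels.
Lemma~\ref{lem:replay} therefore gives two facts about a path $\rho$ from $q_I$, viewed as a state.
For $\psi\in\{\phi,B\}$, it satisfies $\forall\psi$ iff $H_\rho\subseteq[\![\psi]\!]$.
Also, $\ell(\rho)$ and $u(\rho)$ are the infimum and supremum of $\Value$ on $H_\rho$.

\underline{Optimal actions.}
If $\rho$ has length $\tau$, then $H_\rho$ lies in a single action, and is either contained in $X$ or disjoint from it.
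Hence
\[
K\cap X=\bigcup_{\rho\in P_K}H_\rho .
\]
So $C$ is the set of actions that meet $X$, and $\ell_K,u_K$ are the infimum and supremum of $\Value$ on $K\cap X$.
It follows that $K\preceq_X K'$ iff $u_K\leq\ell_{K'}$, and so the test in line~\ref{ln:opt} says exactly that $K\prec_X K'$.
Under the pointwise reading with attained extrema, $K\prec_X K'$ iff $u_K<\ell_{K'}$.
In either case $U=\Optimal/X$.

\underline{Guarantees.}
An action is the union of the sets $H_e$ over its transitions $e$ from $q_I$.
So $G$ is the set of actions that guarantee $\phi$, and $[\![\phi]\!]=H$ iff $G=\Choice$.
Thus $[\![\dstit{\phi}]\!]$ is the union of the actions in $D$.
Since actions are non-empty and disjoint, $K$ guarantees $\dstit{\phi}$ iff $K\in D$, and guarantees its negation iff $K\notin D$.
Line~\ref{ln:return} is therefore Eq.~\eqref{eq:ought}.

\underline{Cost.}
There are at most $|\Delta|\sigma^{k-1}$ paths of length $k\geq1$.
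Each adds one state and one transition, and is built in constant time from its first transition and a pointer to the rest.
So $T^1$ has size and construction time $O(|T|)$.
For $T^\tau$ the bound is $O(\sigma^{\tau-1}|T|)$, because either $\sigma\geq2$ and the sum over $k$ is geometric, or $\tau=1$.
By (S1), lines~\ref{ln:cond} and~\ref{ln:good} cost the last two terms of \eqref{eq:new cond}.
These terms also cover line~\ref{ln:atoms}, which checks disjoint subformulas on $T$ and lengthens neither formula.
Line~\ref{ln:values} makes at most $\sigma^\tau$ calls to (S2).
There are at most $\sigma$ actions, so the remaining lines cost $O(\sigma^2)$.
\end{proof}

\section{Case Study: The Original Algorithms}
\label{sec:case}
The results of~\cite{SA21} are phrased as statements about SA1 and SA2.
This section relates those statements to Proposition~\ref{prop:main}, whose proof does not depend on it.

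For each action $K$, SA1 builds an automaton $T'_K$ from two copies of $T$.
Its initial state is the first copy of $q_I$, which keeps only its $K$-transitions.
Every transition into that state is redirected to the second copy of $q_I$.
SA1 computes the extremal values $\ell_K,u_K$ of $T'_K$, and discards $K$ if $u_K<\ell_{K'}$ for some $K'$.
It then applies line~\ref{ln:return} to the remaining actions,\footnote{The case of a negated $\mathit{dstit}$ is left to the reader in~\cite{SA21}. We complete it as in line~\ref{ln:return}.} using $T'_K\models\forall\phi$ for $K\in G$ and $T\models\forall\phi$ for $G=\Choice$.
SA2 instead obtains $\ell_K$ and $u_K$ from one automaton for each $B$-satisfying prefix in $K$.

\subsection{Three corrections}
In Table~\ref{tab:cex}, $\lambda=\min$ and every transition from $q_I$ enters its own absorbing state.
An entry $(v,p)$ or $(v,\neg p)$ describes such a state: its incoming transition and its loop have weight $v$, and the atom $p$ is true or false there.

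\begin{table}[h]
\caption{Inputs on which the printed algorithms fail. Row 2 uses Horty's strict order. Rows 1 and 3 apply to both readings.}
\label{tab:cex}
\begin{tabular}{clllll}
\hline
 & $K_1$ leads to & $K_2$ leads to & Statement & Truth value & Output\\
\hline
1 & $(1,\neg p)$ & $(0,p)$ & $\Ought{\exists\Next p}$ & True & SA1: False\\
2 & $(0,p),\ (1,p)$ & $(0,\neg p)$ & $\Ought{\Next p}$ & True & SA1: False\\
3 & $(0,p),\ (2,p)$ & $(1,\neg p)$ & $\OughtC{\Next p}{\Next\True}$ & False & SA2: True\\
\hline
\end{tabular}
\end{table}

\textbf{Path quantifiers.}
In row 1, the state formula $\exists\Next p$ holds at $q_I$, so every action guarantees it.
The optimal action is $K_1$, and building $T'_{K_1}$ removes the only witness to the formula.
Line~\ref{ln:atoms} avoids this by evaluating quantifiers in $T$.

\textbf{Ties.}
In row 2, $K_1$ strictly dominates $K_2$ in Horty's sense, and $K_1$ guarantees $\Next p$.
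SA1 retains $K_2$ because $u_{K_2}=\ell_{K_1}$.
Its test fits the pointwise reading, whereas Horty's order needs the test in line~\ref{ln:opt}.

\textbf{Lower endpoints.}
SA2 sets $\ell_K$ to the \emph{maximum} of the lower endpoints of the prefixes in $K$.
In row 3, with $\tau=1$ and all prefixes generated as specified, it gives $K_1$ the interval $[2,2]$ and discards $K_2$.
The true interval is $[0,2]$, so $K_2$ is optimal too, and $K_2$ does not guarantee $\Next p$.
The maximum should be a minimum.

\subsection{The repaired algorithms}
\begin{proposition}
\label{prop:original}
Assume that extremal values are attained.
Precede SA1 by line~\ref{ln:atoms}, and let it use the dominance test of the chosen reading.
Then it decides $\Ought{A}$, for every obligation $A$ over $\phi$, within the bound \eqref{eq:old}.
In particular, SA1 needs no change under the pointwise reading when $\phi$ has no path quantifiers.
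\end{proposition}
\begin{proof}
The initial state of $T'_K$ offers only the $K$-transitions and is never revisited.
Every other state offers the same transitions as its original in $T$, up to the choice of copy.
So the executions of $T'_K$ have exactly the label and weight sequences of the histories in $K$.
SA1 thus finds the same intervals, and performs the same final test, as Algorithm~\ref{alg:replay} with $B=\True$.
It spends $O(|T|+c_\lambda+|T|2^{|\phi|})$ on each of at most $\sigma$ actions, and this total also covers line~\ref{ln:atoms} and the $O(\sigma^2)$ comparisons.
\end{proof}

The recursive subroutine of SA2 is specified to produce, for each $B$-satisfying prefix, an automaton that follows the prefix and then behaves as $T$.
By Lemma~\ref{lem:replay}, starting $T^\tau$ at the states $\rho\in P_K$ meets this specification.
With that substitution, the three corrections, and the removal of actions that have no such prefix, SA2 computes the same set $U$ and the same answer as Algorithm~\ref{alg:replay}.
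We replace the printed recursion and make no claim about its correctness.

\section{Related Work}
\label{sec:related}
\textbf{Model checking DAU.}
The logic is due to Horty~\cite{Horty}.
Stit automata and the unconditional algorithm appeared in~\cite{SA20}, and the finite-horizon conditional algorithm in~\cite{SA21}.
These are the closest works, and we know of no other proof of their model-checking results.
We take from them the comparison of actions through value intervals, the separation of optimality from guarantees, and the decomposition of a condition into prefixes.
The proofs of~\cite{SA21} are in supplementary material that we have not seen, so our comparison is with the constructions in its main text.

\textbf{Techniques.}
Replacing quantified subformulas by atoms is the reduction of \CTLs{} to linear-time model checking of Emerson and Lei~\cite{EL87}.
Using finite paths as states is also a familiar device, as in the higher block presentations of symbolic dynamics~\cite{LM}.
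For $n=1$ our construction is a variant of the usual addition of a fresh initial state.
What we add is the observation that this one device can replace the constructions of both algorithms.

\textbf{Other algorithmic work.}
Later papers treat obligations based on expected utility in Markov decision processes, both for verification~\cite{SA24} and for policy improvement~\cite{MA25}.
Their notion of optimality differs from dominance.
Lyon and van Berkel~\cite{LB24} give proof-search procedures for deontic stit logics, which decide validity rather than truth in a given automaton.

\section{Conclusions}
\label{sec:conclusions}
An action is determined by the first transition of a history, and a finite-horizon condition by the first $\tau$ transitions.
Once these prefixes are states, the single-agent model-checking problems of~\cite{SA21} reduce to relabeling, two runs of a classical model-checker, and a comparison of value intervals.
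The argument needs nothing from the accumulation function beyond a routine for its extremal values.
Conditions without a finite horizon, and dominance against several background states, lie outside both the original algorithms and this paper.

\begin{thebibliography}{9}
\bibitem{CGP}
E.~M. Clarke, O.~Grumberg, and D.~Peled.
\emph{Model Checking}.
MIT Press, 1999.

\bibitem{EL87}
E.~A. Emerson and C.-L. Lei.
Modalities for model checking: branching time logic strikes back.
\emph{Science of Computer Programming} 8(3):275--306, 1987.

\bibitem{Horty}
J.~F. Horty.
\emph{Agency and Deontic Logic}.
Oxford University Press, 2001.

\bibitem{LM}
D.~Lind and B.~Marcus.
\emph{An Introduction to Symbolic Dynamics and Coding}.
Cambridge University Press, 1995.

\bibitem{LB24}
T.~S. Lyon and K.~van Berkel.
Proof theory and decision procedures for deontic STIT logics.
\emph{Journal of Artificial Intelligence Research} 81, 2024. arXiv:2402.03148.

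\bibitem{MA25}
A.~Makarova and H.~Abbas.
Deontically constrained policy improvement in reinforcement learning agents.
arXiv:2506.06959, 2025.

\bibitem{SA20}
C.~Shea-Blymyer and H.~Abbas.
A deontic logic analysis of autonomous systems' safety.
In \emph{Hybrid Systems: Computation and Control (HSCC)}, 2020. arXiv:2009.00738.

\bibitem{SA21}
C.~Shea-Blymyer and H.~Abbas.
Algorithmic ethics: formalization and verification of autonomous vehicle obligations.
\emph{ACM Transactions on Cyber-Physical Systems}, 2021. doi:10.1145/3460975. arXiv:2105.02851.

\bibitem{SA24}
C.~Shea-Blymyer and H.~Abbas.
Formal ethical obligations in reinforcement learning agents: verification and policy updates.
arXiv:2408.00147, 2024.
\end{thebibliography}

\end{document}
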